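# Worst-Case Clusters at the Spectral Threshold: Recovery and Bisection by SDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graph clustering when only the edges between clusters are random. These appear with probability $q$. An adversary may then delete any of them and chooses the graph inside every cluster. Suppose that every cut of every large cluster has density at least $p>q$. We recover each large cluster in polynomial time up to $\widetilde O(\sqrt{qn+1}/(p-q))$ vertices, for any number of clusters of any sizes. Up to logarithmic factors this is the spectral threshold of the Stochastic Block Model, although our clusters need be neither random nor spectral expanders. Recovery is exact when $p,q$ are constants, or when the small clusters are no denser than random graphs.

With no assumption on the interiors of two equal clusters, we find an exact bisection of cost $(1+o(1))qn^2/4$ whenever $qn\gg\log^4 n$. The previous guarantee in this model was a constant-factor bicriteria approximation. More generally, the worst-case approximation ratio of a partitioning problem affects only an additive error term. The main tool is a bound on the nuclear norm of the approximate entrywise quotient of two metrics.

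## 1 Introduction

The Stochastic Block Model (SBM) makes two assumptions. The edges between clusters are random noise, and each cluster is itself a random graph. The second is the harder one to defend, since real communities have hubs, geometry and subcommunities. The semirandom model of Feige and Kilian (2001) lets an adversary add edges inside clusters, but every cluster must still contain a random graph, and the analyses depend on it.

Zurek and Chen (2023) showed that a semidefinite program (SDP) recovers all large clusters of an SBM whatever the remaining cluster sizes are, and that it tolerates a restricted adversary of this kind. We ask whether such a guarantee needs any randomness inside the clusters.

There is reason to expect that it does. Measuring how well connected an arbitrary cluster is amounts to the sparsest cut problem, for which no constant-factor approximation is known. Yet an algorithm working at the SBM threshold must tell density $p$ from density $q$ even when $p/q\to1$. We show that this obstacle costs only logarithmic factors in the cluster size.

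## 2 Problem Setup and Prior Art

Fix an unknown partition of $V=[n]$ into clusters $V_1,\dots,V_K$ of sizes $s_1,\dots,s_K$. We use the model of Makarychev, Makarychev and Vijayaraghavan (2012).

1. Each pair of vertices in different clusters is joined independently with probability $q$.
2. An adversary sees these edges, deletes any subset of them, and places an arbitrary graph on each cluster.

We observe the resulting adjacency matrix $A$. "With high probability" means with probability $1-O(n^{-3})$ over step 1, simultaneously for all choices in step 2.

The *cut density* of a cluster is
$$
\min_{\emptyset\ne S\subsetneq V_k}\frac{e(S,V_k\setminus S)}{|S|\,|V_k\setminus S|}.
$$
For recovery we assume that large clusters have cut density at least $p$, where $1\ge p>q\ge0$ are given. The comparison with $q$ is the natural one. The adversary can make the whole graph $G(n,q)$, and then each cluster with $qs_k\gg\log n$ has cut density $(1-o(1))q$.

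### 2.1 Algorithms and Prior Results for Semirandom Clustering

**Random interiors.** Ailon, Chen and Xu (2015) recover large clusters in the presence of small ones, given a gap in the sizes. Mukherjee, Peng and Zhang (2022) remove the gap by a spectral method. Zurek and Chen (2023) remove it for an SDP, under the condition
$$
(p-q)s_k\gtrsim\sqrt{pn\log n}. \tag{1}
$$
For bounded $p/q$ and equal sizes, (1) is conjectured to be necessary in polynomial time, up to logarithmic factors (Chen and Xu, 2016).

The SDP analysis uses spectral expansion, which does not follow from cut density. For example, arrange $m$ equal cliques on a circle and join neighbouring cliques completely. The cut density is $p\asymp m^{-2}$, while the algebraic connectivity is $O(s_km^{-3})$. Let $\theta_u$ be the angle of vertex $u$. For large $m$, the usual objective $\langle A-\frac{p+q}2J,Y\rangle$ strictly prefers the block $\frac12(1+\cos(\theta_u-\theta_v))$ to the all-ones block. Triangle inequalities do not close such gaps in general (Devanur et al., 2006).

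**Arbitrary interiors.** For two equal clusters and $qn\ge\widetilde\Omega(\sqrt{\log n})$, Makarychev et al. (2012) find a cut with $\Omega(n)$ vertices on each side and $O(qn^2)$ edges. They also recover the two clusters approximately when the internal expansion exceeds the noise by a sufficiently large constant factor. Later work obtains constant factors for more general noise (Makarychev et al., 2014) and in nearly linear time (Cohen-Addad, d'Orsi and Mousavifar, 2024). Bhaskara et al. (2024) analyse spectral bisection for deterministic clusters under degree and spectral assumptions.

To our knowledge, neither recovery for $p/q$ close to $1$ nor a $1+o(1)$ guarantee for bisection was known in this model.

## 3 Our Contributions

For a finite set $U$, let $\mathcal M(U)$ consist of the symmetric matrices $y\in[0,1]^{U\times U}$ that have zero diagonal, obey the triangle inequality, and satisfy $J-y\succeq0$. We call these *metrics*, allowing distance zero. Put
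$$
M=A-qJ,\qquad \sigma=C_0\sqrt{qn+\log n},
$$
where $C_0$ is a large absolute constant. A metric $y\in\mathcal M(V)$ is **admissible** if some symmetric matrix $N$ satisfies
$$
y\circ M\le N\ \text{ entrywise},\qquad \|N\|_{\rm op}\le\sigma. \tag{2}
$$
This is a semidefinite constraint. It asks that the edges cut by $y$ look like a subgraph of random noise. Define the threshold size
$$
s_*=C_*\,\frac{\sigma\sqrt{\log n}}{p-q}\,\log^2\frac{4p}{p-q},
$$
where $C_*$ is another large absolute constant.

**Theorem 1.** *Suppose that every cluster with more than $s_*$ vertices has cut density at least $p$. The other clusters are arbitrary. With high probability, a polynomial-time algorithm outputs a family of sets such that:*

1. *the sets are matched to distinct clusters, and a set $U$ matched to $V_k$ satisfies $|U\triangle V_k|\le20s_*$;*
2. *every cluster with $s_k\ge80s_*$ is matched.*

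If $p/q$ is bounded away from $1$ and $p\ge\log n/n$, the condition $s_k\gtrsim s_*$ is no stronger than (1). In general it loses at most the factor $\log^2\frac{4p}{p-q}$. No gap in the sizes is needed, and the number of errors does not grow with the cluster.

**Remark.** The proofs of Theorems 1 and 3 use only that the true partition satisfies (2), and they work for any $\sigma\ge1$. They therefore apply when the edges between clusters lie in an unknown $d$-regular graph whose nontrivial eigenvalues are at most $\lambda$ in absolute value. In that case take $q=d/n$ and $\sigma=2\lambda$. As is customary, we describe SDPs as if they were solved exactly. Inverse-polynomial accuracy suffices.

### 3.1 Exact Recovery

Call a cluster *tame* if its adjacency matrix is entrywise at most $(2p-q)J+W'$ for some symmetric $W'$ with $\|W'\|_{\rm op}\le(p-q)s_*$. Subgraphs of small random graphs of density $2p-q$ are tame.

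**Theorem 2.** *There is an absolute constant $C_1$ with the following property. In the setting of Theorem 1, with high probability, the output can be corrected in polynomial time so that the set matched to $V_k$ equals $V_k$ in each of these cases:*

1. *$(p-q)s_k\ge100s_*$;*
2. *$s_k\ge C_1s_*$, and every cluster with fewer than $C_1s_*$ vertices is tame.*

For constant $p>q$, case 1 exactly recovers all clusters of size at least $C(p,q)\sqrt{n\log n}$. Case 2 applies at every density. It covers every instance whose clusters are all large. It also covers the ordinary SBM with arbitrary sizes (Appendix B).

### 3.2 Minimum Bisection and Other Partitioning Problems

We now drop every assumption on the interiors. For a partition $\mathcal P$, let $\operatorname{cut}(\mathcal P)$ and $\operatorname{sep}(\mathcal P)$ count the edges and the pairs that it separates.

An *$\alpha$-approximation* for a family $\mathcal F$ of partitions is a polynomial-time algorithm that takes nonnegative weights on pairs. It returns a member of $\mathcal F$ whose separated weight is within a factor $\alpha\ge1$ of the minimum.

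**Theorem 3.** *Suppose that $\mathcal F$ contains the true partition and has an $\alpha$-approximation. With high probability, a polynomial-time algorithm finds $\mathcal P\in\mathcal F$ such that, for every $\varepsilon\in(0,1/3]$,*
$$
\operatorname{cut}(\mathcal P)\le q\operatorname{sep}(\mathcal P)+2\varepsilon qn^2+O\big(\alpha\,\sigma n\log n\,\log^2(1/\varepsilon)\big).
$$

Weighted minimum bisection has an $O(\log n)$-approximation (Räcke, 2008). Taking $\varepsilon=1/n$, or letting $\varepsilon\to0$ slowly, gives the following.

**Corollary 4.** *Suppose there are two clusters of size $n/2$. With high probability, a polynomial-time algorithm finds a bisection with exactly equal sides and at most*
$$
qn^2/4+O\big(n\sqrt{qn+\log n}\,\log^4n\big)
$$
*edges. If $qn/\log^4n\to\infty$, its cost is at most $(1+o(1))qn^2/4$.*

The benchmark $qn^2/4$ is the expected cost of the planted bisection before deletions, as in Makarychev et al. (2012). We replace their constant factor by $1+o(1)$ and remove the loss in balance. In exchange we need a larger polylogarithmic degree.

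### 3.3 Dividing One Metric by Another

All these results rest on one statement, which may be useful elsewhere. A *line metric* is a matrix $z_{uv}=|f_u-f_v|$ with $f$ real-valued.

**Theorem 5.** *Let $|U|\le n$, $y\in\mathcal M(U)$, $z\le y$ entrywise, and $\varepsilon\in(0,1/3]$. There is an entrywise nonnegative matrix $Z$ with*
$$
(1-\varepsilon)z\le y\circ Z\le z+\varepsilon\rho J,\qquad \|Z\|_{\rm nuc}\le C\kappa\,|U|\log^2(1/\varepsilon),
$$
*in each of these cases:*

1. *$z$ is a line metric, $\rho$ is its average entry, and $\kappa=1$;*
2. *$z\in\mathcal M(U)$, $\rho$ is its largest entry, and $\kappa=\log n$.*

For comparison, a matrix with entries in $[0,1]$ can have nuclear norm of order $|U|^{3/2}$.

**Notation.** $J$ is the all-ones matrix, $\circ$ is the entrywise product, and $\langle X,Y\rangle=\sum_{u,v}X_{uv}Y_{uv}$. The exponential $e^{-ty}$ and the positive part $(\cdot)_+$ are entrywise. The letters $C,c$ denote positive absolute constants that may change from line to line.

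## 4 Proof Outline of Main Theorem

**Replacing the objective by a constraint.** The standard SDP controls the single number $\langle y,M\rangle$. Rounding replaces $y$ by a combination $z$ of cuts, and distorts different pairs by different factors. This destroys the cancellation between $A$ and $qJ$. Constraint (2) controls many more numbers. For every $Z\ge0$,
$$
\langle y\circ M,Z\rangle\le\langle N,Z\rangle\le\sigma\|Z\|_{\rm nuc}. \tag{3}
$$

**Undoing the distortion.** We choose $Z\approx z/y$. The left side of (3) then becomes $\langle z,M\rangle$, with the cancellation intact. To bound the nuclear norm, write $1/y=\int_0^\infty e^{-ty}\,dt$. Each $e^{-ty}$ is positive semidefinite and is negligible on pairs at distance much more than $1/t$. We may therefore truncate $z$ near $1/t$, after which each scale of $t$ contributes about equally.

**Showing that clusters are not split.** Suppose an admissible $y$ spreads out a cluster. The Arora–Rao–Vazirani theorem gives a line metric $z\le y$ that still spreads it out, up to a factor $\sqrt{\log n}$. Cut density makes $\langle z,M\rangle$ large, which contradicts (3). The factor $\sqrt{\log n}$ multiplies only $\sigma$, so it does not constrain $p/q$.

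**Showing that clusters are not merged.** The true partition is admissible, and no admissible metric splits a cluster. Hence, for any set $U$, an SDP estimates how many pairs in $U$ lie in different clusters. We add these estimates as constraints until every ball of the current metric lies almost entirely in one cluster.

## Appendix A. Additional Notation and Standard Facts

Write $\Delta=p-q$ and $\tau=\sigma\sqrt{\log n}$. We assume $n\ge3$, so $1\le\sigma\le\tau\le\Delta s_*$.

For a partition $\mathcal P$, the metric $\delta_{\mathcal P}\in\mathcal M(V)$ equals $1$ on separated pairs and $0$ elsewhere. Let $y^*$ be this metric for the true partition. Put
$$
y(U)=\sum_{u,v\in U}y_{uv},\qquad B_y(w,r)=\{u:y_{uw}\le r\}.
$$
Matrices indexed by a subset of $V$ are extended by zero.

A *correlation matrix* is a Gram matrix of unit vectors. For $y\in\mathcal M(U)$, the matrix $J-y$ is one, so $y$ is a squared Euclidean distance. By the Schur product theorem, $e^{-ty}=e^{-t}e^{t(J-y)}$ is a correlation matrix for all $t\ge0$.

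If $G_{uv}=\langle a_u,b_v\rangle$, then
$$
\|G\|_{\rm nuc}\le\Big(\sum_u\|a_u\|^2\Big)^{1/2}\Big(\sum_v\|b_v\|^2\Big)^{1/2}. \tag{4}
$$
Let $\gamma_2(G)$ be the minimum of $\max_u\|a_u\|\cdot\max_v\|b_v\|$ over such factorizations. It is a norm, and on a block-diagonal matrix it equals the maximum over the blocks. Tensoring the factorizations and using (4) gives $\|G\circ P\|_{\rm nuc}\le|U|\gamma_2(G)$ for every correlation matrix $P$ on $U$.

We use two results from metric geometry.

**Fact A** (Arora, Rao and Vazirani, 2009, in line-embedding form). *If $y\in\mathcal M(U)$ and $|U|\le n$, there is a line metric $z\le y$ with $\langle J,z\rangle\ge c\langle J,y\rangle/\sqrt{\log n}$.*

**Fact B** (padded partitions; see Mendel and Naor, 2007). *For every metric $z$ on at most $n$ points and every $r>0$, there is a random partition $\mathcal Q$ into parts of diameter at most $Cr\log n$ with the following property. For each $u$, the part $\mathcal Q(u)$ containing $u$ contains $B_z(u,r)$ with probability at least $1/2$.*

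## Appendix B. Additional Discussion of Results and Related Work

**Origins of the ideas.** Several ingredients have precedents.

- Makarychev et al. (2012, 2015) confine the worst-case ratio to a lower-order term by running a worst-case algorithm on a residual instance. Their 2015 paper obtains $1+o(1)$ guarantees for correlation clustering, where noise affects the labels on a known graph.
- Spectral constraints on a candidate noise matrix are common in robust estimation, for example in Liu and Moitra (2022).
- Dividing by $y$ resembles the inverse-margin reweighting used for Massart noise by Chen et al. (2020).
- Theorem 5 is a metric analogue of bounds on divided-difference matrices (Aleksandrov and Peller, 2016).
- Appendix E uses the convex decomposition idea of Carr and Vempala (2002), implemented by the iteration of Blackwell (1956).

**The ordinary SBM.** Consider an SBM with probabilities $p'>q$, and set $p=(p'+q)/2$. Matrix Bernstein shows that, with high probability, each cluster has algebraic connectivity at least
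$$
p's_k-C\big(\sqrt{p's_k\log n}+\log n\big).
$$
For $s_k>s_*$ this is at least $ps_k$, so the cut density is at least $p$.

The noise inside a cluster has norm $O(\sqrt{p's_k+\log n})$. For $s_k<C_1s_*$ and large $n$ this is at most $\Delta s_*$, so these clusters are tame. Theorem 2 thus applies, even after edges are deleted between clusters and added inside clusters of size at least $C_1s_*$.

**Limitations.** Some assumption on all large clusters is needed. Otherwise the adversary can simulate further clusters inside one of them, and only list recovery is possible, as in Buhai, Kothari and Steurer (2023). We do not know whether tameness can be removed from case 2 of Theorem 2, or whether the factor $\log^2\frac{4p}{p-q}$ is necessary. We have not optimized running times.

## Appendix C. Proof of Main Theorem

Theorem 5 is proved separately in Appendix F. In Appendices C and D we set
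$$
\varepsilon=\frac{\Delta}{4p},\qquad \ell=\log(1/\varepsilon)\ge1,\qquad H=(1-\varepsilon)A-(1+\varepsilon)qJ.
$$
Thus $\Delta s_*=C_*\ell^2\tau$.

### C.1 Concentration

**Lemma 6.** *With high probability there is a symmetric matrix $W$, vanishing inside each cluster, such that*
$$
y^*\circ M\le W,\qquad\|W\|_{\rm op}\le\sigma,\qquad (W\mathbf 1_{V_k})_u\le\tau\quad\text{for all }u,k.
$$
*In particular, $y^*$ is admissible.*

*Proof.* For $u,v$ in different clusters, let $W_{uv}$ be the edge indicator from step 1 minus $q$. The first inequality holds because the adversary only deletes such edges.

The entries of $W$ are independent up to symmetry, centered, bounded by $1$, and of variance at most $q$. Bandeira and van Handel (2016) give
$$
\mathbb P\big(\|W\|_{\rm op}\ge4\sqrt{qn}+t\big)\le ne^{-ct^2}.
$$
Bernstein's inequality and a union bound give $(W\mathbf 1_{V_k})_u\le C(\sqrt{qn\log n}+\log n)$ for all $u,k$. Take $C_0$ large. ∎

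The remaining arguments are deterministic on this event.

### C.2 Admissible Metrics Do Not Split Clusters

**Lemma 7.** *Let $z$ be a line metric on $U\subseteq V$.*

1. *If $z\le y$ for an admissible $y$, then $\langle H,z\rangle\le C\ell^2\sigma|U|$.*
2. *If $U$ is a cluster of cut density at least $p$, then $\langle H,z\rangle\ge\frac\Delta2\langle J,z\rangle$.*

*Proof.* Take $Z$ from case 1 of Theorem 5. Since $\rho|U|^2=\langle J,z\rangle$, inequality (3) gives
$$
(1-\varepsilon)\langle A,z\rangle\le\langle y\circ M,Z\rangle+q\langle J,y\circ Z\rangle\le\sigma\|Z\|_{\rm nuc}+(1+\varepsilon)q\langle J,z\rangle.
$$
This is part 1.

For part 2, $z$ is the integral over $t$ of the cut metrics of the sets $\{u:f_u>t\}$. Hence $\langle A,z\rangle\ge p\langle J,z\rangle$. Finally, $(1-\varepsilon)p-(1+\varepsilon)q\ge\Delta-2\varepsilon p=\Delta/2$. ∎

**Lemma 8.** *Let $y$ be admissible. Every cluster $V_k$ contains a vertex $o_k$ with $\sum_{u\in V_k}y_{uo_k}\le s_*$. Consequently, for every $U\subseteq V$,*
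$$
\sum_k y(U\cap V_k)\le2s_*|U|. \tag{5}
$$

*Proof.* The first claim is trivial if $s_k\le s_*$. Otherwise, take the line metric $z$ on $V_k$ from Fact A and apply both parts of Lemma 7:
$$
\frac{c\,\Delta\,y(V_k)}{2\sqrt{\log n}}\le\langle H,z\rangle\le C\ell^2\sigma s_k .
$$
So $y(V_k)\le s_*s_k$ when $C_*$ is large, and averaging gives $o_k$.

The triangle inequality through $o_k$ gives $y(U\cap V_k)\le2s_*|U\cap V_k|$. Summing over $k$ proves (5). ∎

### C.3 The Algorithm

Let $\operatorname{opt}(U)$ be the maximum of $y(U)$ over admissible $y$, which is the value of an SDP. The quantity $y^*(U)$ counts ordered pairs of $U$ in different clusters. By Lemma 6, (5) and $y\le1$,
$$
y^*(U)\le\operatorname{opt}(U)\le y^*(U)+2s_*|U|. \tag{6}
$$

**Algorithm 1.**

1. Let $\mathcal C$ be the convex set of admissible metrics.
2. Let $y$ minimize $\|J-y\|_F$ over $\mathcal C$. Put $U_w=B_y(w,1/4)$ for $w\in V$.
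3. If some $U=U_w$ has $y(U)<\operatorname{opt}(U)-3s_*|U|$, intersect $\mathcal C$ with $\{y':y'(U)\ge\operatorname{opt}(U)-2s_*|U|\}$ and return to step 2.
4. Call $w$ *heavy* if $|B_y(w,1/16)|\ge60s_*$. Among the sets $U_w$ with $w$ heavy, output a maximal family whose pairwise intersections have size at most $20s_*$.

*Proof of Theorem 1.* **Termination.** By (6), $y^*$ always stays in $\mathcal C$. Consecutive iterates $y,y'$ satisfy $y'(U)-y(U)\ge s_*|U|$, so $\|y'-y\|_F\ge s_*$. The iterate $y$ is the projection of $J$ onto a convex set containing $y'$. Therefore
$$
\|J-y'\|_F^2\ge\|J-y\|_F^2+s_*^2 .
$$
The left side is at most $n^2$, so there are at most $n^2$ rounds.

**Each ball is nearly pure.** Consider the final $y$ and any $U=U_w$. Distances within $U$ are at most $1/2$. By the stopping rule, (6) and (5),
$$
y^*(U)-3s_*|U|\le y(U)\le\tfrac12y^*(U)+2s_*|U| .
$$
Thus $y^*(U)\le10s_*|U|$. Also $y^*(U)\ge|U|\big(|U|-\max_k|U\cap V_k|\big)$. Hence all but at most $10s_*$ vertices of $U$ lie in one cluster. We match $U$ to that cluster.

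**Heavy balls are nearly complete.** Let $w$ be heavy, with $U_w$ matched to $V_k$. Then $B_y(w,1/16)$ contains at least $50s_*$ vertices of $V_k$. By Lemma 8, at most $16s_*$ vertices of $V_k$ are farther than $1/16$ from $o_k$. Hence $y_{wo_k}\le1/8$.

So $U_w$ contains $B_y(o_k,1/8)$, which misses at most $8s_*$ vertices of $V_k$. This gives $|U_w\triangle V_k|\le18s_*$.

**Each large cluster appears once.** If $s_k\ge80s_*$, then $B_y(o_k,1/16)$ contains at least $64s_*$ vertices of $V_k$. So $o_k$ is heavy and $U_{o_k}$ is matched to $V_k$.

Two heavy balls matched to the same cluster share at least $42s_*$ vertices. Two matched to different clusters share at most $20s_*$. Step 4 therefore keeps exactly one ball for each cluster that has a heavy ball. ∎

## Appendix D. Proofs for Exact Recovery

### D.1 Case 1 of Theorem 2

Replace each output set $U$ by the set of vertices with at least $\frac{p+q}2|U|$ neighbours in $U$.

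Let $U$ be matched to $V_k$, where $\Delta s_k\ge100s_*$. A vertex of $V_k$ has at least $p(s_k-1)-20s_*$ neighbours in $U$. Any other vertex has at most $qs_k+\tau+20s_*$. The threshold is within $20s_*$ of $\frac{p+q}2s_k$, and $1\le\tau\le s_*$. So the vote returns exactly $V_k$. ∎

### D.2 Case 2 of Theorem 2

Keep the output sets of size at least $C_1s_*/2$. Call them $U_1,\dots,U_{K'}$, and relabel the clusters so that $U_k$ is matched to $V_k$. For large $C_1$, each of these clusters has $s_k\ge C_1s_*/4$, and they include all clusters of size at least $C_1s_*$.

Let $O$ be the union of the remaining clusters, all of which are tame. Below, $k$ ranges over $[K']$.

We maintain sets $S_k$ and a bound $b\ge\sum_k|S_k\triangle V_k|$. We start from $S_k=\emptyset$ and $b=n$. It suffices to give a step that halves $b$.

**The refinement step.** Add new points $c_1,\dots,c_{K'}$. Find $y\in\mathcal M(V\cup\{c_1,\dots,c_{K'}\})$ and symmetric matrices $N,\Gamma^k$ that satisfy the following convex constraints. Here $x^k_u=1-y_{uc_k}$ for $u\in V$.

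- (a) Condition (2) holds on $V$, and $y_{c_kc_l}=1$ for $k\ne l$.
- (b) $\|x^k-\mathbf 1_{U_k}\|_1\le20s_*$ for each $k$, and $\sum_k\|x^k-\mathbf 1_{S_k}\|_1\le b$.
- (c) $\sum_k\|(N\mathbf 1_{S_k}-\tau\mathbf 1)_+\|_2^2\le\sigma^2b$.
- (d) For all $k,u,v$:
$$
\Gamma^k\succeq x^k(x^k)^\top,\quad \Gamma^k_{uu}=x^k_u,\quad 0\le\Gamma^k_{uv}\le x^k_v,\quad \sum_{v}\Gamma^k_{uv}M_{uv}\ge\tfrac12\Delta|U_k|x^k_u .
$$

The new sets are $S_k'=\{u:x^k_u>1/2\}$. They are disjoint by (a) and the triangle inequality.

**Feasibility.** Use the true partition with $c_k$ placed in $V_k$, together with $N=W$ and $\Gamma^k=\mathbf 1_{V_k}\mathbf 1_{V_k}^\top$. Constraints (a) and (b) are immediate.

Constraint (c) follows from the entrywise bound $(W\mathbf 1_{S_k}-\tau\mathbf 1)_+\le|W(\mathbf 1_{S_k}-\mathbf 1_{V_k})|$. For (d), each $u\in V_k$ has
$$
\sum_{v\in V_k}M_{uv}\ge\Delta s_k-1\ge\tfrac12\Delta|U_k|.
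$$

Now fix any feasible solution. Put
$$
m_k=\|x^k-\mathbf 1_{V_k}\|_1,\qquad h_k=\|(N\mathbf 1_{V_k}-\tau\mathbf 1)_+\|_2 .
$$
Constraints (b) and (c), with $\|N\|_{\rm op}\le\sigma$, give
$$
m_k\le40s_*,\qquad\sum_km_k\le2b,\qquad\sum_kh_k^2\le4\sigma^2b. \tag{7}
$$

**Lemma 9.** $|V_k\setminus S'_k|\le C\,(s_*/s_k)\,(m_k+h_k^2/\sigma^2)$.

*Proof.* On $V_k$ define
$$
g_u=y_{uc_k},\qquad f_u=(g_u-\tfrac14)_+,\qquad z_{uv}=|f_u-f_v|\le y_{uv}.
$$
Let $B=\{u\in V_k:g_u>1/8\}$ and $R=V_k\setminus B$. Since $\sum_{u\in V_k}g_u\le m_k$, we have $|B|\le8m_k$. By (7), $|R|\ge s_k/2$.

The metric $z$ vanishes on $R\times R$. By Lemma 7, the block $B\times B$ contributes at most $C\ell^2\sigma m_k$ to $\langle H,z\rangle$.

On $B\times R$ we have $z_{uv}=f_u$, and $y_{uv}\ge1/8$ whenever $f_u>0$. On this block put
$$
Z_{uv}=f_u\int_0^{8\ell}e^{-ty_{uv}}dt .
$$
Then $(1-\varepsilon)z_{uv}\le y_{uv}Z_{uv}\le z_{uv}$. By (2), the block contributes at most $\sum_{B\times R}N_{uv}Z_{uv}$.

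For fixed $t$, write $e^{-ty_{uv}}=\langle\pi_u,\pi_v\rangle$ with unit vectors indexed by $V_k\cup\{c_k\}$. Then
$$
\begin{aligned}
\sum_{u\in B,\,v\in R}N_{uv}f_u\langle\pi_u,\pi_v\rangle
={}&\sum_{u\in B}f_ue^{-tg_u}(N\mathbf 1_{V_k})_u\\
&+\sum_{u\in B,\,v\in V_k}N_{uv}\big\langle f_u\pi_u,\ \mathbf 1_R(v)\pi_v-\pi_{c_k}\big\rangle .
\end{aligned}
$$
The first sum is at most $\tau|B|+h_k\sqrt{|B|}$. Since $\|\pi_v-\pi_{c_k}\|^2\le2tg_v$, inequality (4) bounds the second by $\sigma\sqrt{|B|}\sqrt{|B|+2tm_k}$.

Integrate over $t\le8\ell$, use $h_k\sqrt{m_k}\le\sigma m_k+h_k^2/\sigma$, and add all the blocks. The result is
$$
\langle H,z\rangle\le C\ell^2\tau\,(m_k+h_k^2/\sigma^2)\le C\Delta s_*\,(m_k+h_k^2/\sigma^2).
$$
On the other hand, $f_u\ge1/4$ on $V_k\setminus S_k'$ and $f=0$ on $R$. So part 2 of Lemma 7 gives $\langle H,z\rangle\ge\Delta s_k|V_k\setminus S_k'|/8$. ∎

**Lemma 10.** *For large $C_1$, $|S_k'\cap O|\le m_k/8$.*

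*Proof.* Let $F=S'_k\cap O$. Form $\widetilde W$ by adding to $W$ the matrices $W'$ of the tame clusters in $O$, as diagonal blocks. Then $\|\widetilde W\|_{\rm op}\le2\Delta s_*$. For $u\in O$ and $v\in V$,
$$
M_{uv}\le\widetilde W_{uv}+2\Delta\,\mathbf 1_O(v),\qquad(\widetilde W\mathbf 1_{V_k})_u\le\tau .
$$

By (d), there are vectors $\beta_u$ and a unit vector $\beta_0$ with $\Gamma^k_{uv}=\langle\beta_u,\beta_v\rangle$ and $x^k_u=\langle\beta_u,\beta_0\rangle=\|\beta_u\|^2$. They satisfy
$$
\sum_v\|\beta_v-\mathbf 1_{V_k}(v)\beta_0\|^2=m_k .
$$
Split $\beta_v$ into $\mathbf 1_{V_k}(v)\beta_0$ and the remainder. By (4),
$$
\sum_{u\in F,\,v\in V}\Gamma^k_{uv}\widetilde W_{uv}\le\tau|F|+2\Delta s_*\sqrt{|F|m_k}.
$$

Also $\sum_{v\in O}\Gamma^k_{uv}\le m_k\le40s_*$. Summing the last constraint of (d) over $u\in F$ now gives
$$
\frac{C_1}8\Delta s_*|F|\le81\Delta s_*|F|+2\Delta s_*\sqrt{|F|m_k}.
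$$
This proves the claim for large $C_1$. ∎

The sets $S'_k$ are disjoint, so a vertex of $V_l\cap S_k'$ with $l\ne k$ and $l\le K'$ lies in $V_l\setminus S'_l$. Lemmas 9 and 10 and (7) therefore give
$$
\sum_k|S_k'\triangle V_k|\le2\sum_k|V_k\setminus S'_k|+\sum_k|S'_k\cap O|\le\frac{C}{C_1}b+\frac b4\le\frac b2
$$
for large $C_1$. After $O(\log n)$ steps $b<1$, and then $S_k=V_k$ for all $k$. ∎

## Appendix E. Proof of Theorem 3

Start from $R_0=0$. For $j=1,\dots,m$, where $m=n^4$, do the following.

1. Set $w_j=(R_{j-1})_+$.
2. Let $\mathcal P_j$ be the output of the $\alpha$-approximation on the weights $w_j$.
3. Let $y_j$ maximize $\langle w_j,y\rangle$ over admissible $y$.
4. Set $R_j=R_{j-1}+\delta_{\mathcal P_j}-\alpha y_j$.

Output the partition $\mathcal P_j$ that minimizes $\operatorname{cut}(\mathcal P_j)-q\operatorname{sep}(\mathcal P_j)=\frac12\langle M,\delta_{\mathcal P_j}\rangle$.

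**The average partition is dominated by a nearly admissible metric.** The true partition belongs to $\mathcal F$ and is admissible. Hence
$$
\langle w_j,\delta_{\mathcal P_j}\rangle\le\alpha\langle w_j,y^*\rangle\le\alpha\langle w_j,y_j\rangle .
$$
It follows that
$$
\|(R_j)_+\|_F^2\le\|w_j+\delta_{\mathcal P_j}-\alpha y_j\|_F^2\le\|(R_{j-1})_+\|_F^2+\alpha^2n^2 .
$$
So every entry of $R_m/m$ is at most $\alpha n/\sqrt m=\alpha/n$.

Let $\bar\delta$ and $\bar y$ be the averages of the $\delta_{\mathcal P_j}$ and the $y_j$. Put
$$
y=(1-\tfrac1n)\bar y+\tfrac1n(J-I),\qquad z=\frac{\bar\delta}{2\alpha}.
$$
Both lie in $\mathcal M(V)$, and $z\le y$. The average $\bar y$ is admissible and $\|(J-I)\circ M\|_{\rm op}\le n$. So $y$ satisfies (2) with $2\sigma$ in place of $\sigma$.

**Dividing.** Apply case 2 of Theorem 5, where $\rho\le1/(2\alpha)$. As in Lemma 7,
$$
(1-\varepsilon)\langle A,z\rangle\le q\langle J,z\rangle+\frac{\varepsilon qn^2}{2\alpha}+C\sigma n\log n\,\log^2(1/\varepsilon).
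$$
Multiply by $2\alpha/(1-\varepsilon)$. Using $1/(1-\varepsilon)\le1+2\varepsilon\le2$ and $\langle J,\bar\delta\rangle\le n^2$, we get
$$
\langle M,\bar\delta\rangle\le4\varepsilon qn^2+C\alpha\sigma n\log n\,\log^2(1/\varepsilon).
$$
The output is at least as good as the average, and the algorithm does not depend on $\varepsilon$. ∎

## Appendix F. Proof of Theorem 5

Let $s=|U|$ and $\ell=\log(1/\varepsilon)\ge1$. If $z=0$, take $Z=0$. Otherwise $\rho>0$.

**Lemma 11.** *In either case of Theorem 5 there are matrices $G_r$, for $r>0$, that are piecewise continuous in $r$ and satisfy:*

1. *$0\le G_r\le z$, and $(G_r)_{uv}=z_{uv}$ whenever $z_{uv}\le r$;*
2. *$\|G_r\circ P\|_{\rm nuc}\le C\kappa s\sqrt{r\min(r,\rho)}$ for every correlation matrix $P$.*

*Proof.* **Line metrics.** Take $G_r=\min(z,r)$ entrywise, which satisfies property 1. The unit vectors $\phi_u=r^{-1/2}\mathbf 1_{[f_u,f_u+r]}\in L^2(\mathbb R)$ satisfy
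$$
(G_r)_{uv}=r(1-\langle\phi_u,\phi_v\rangle).
$$
Choose $o\in U$ with $\sum_uz_{uo}\le s\rho$, and write $P_{uv}=\langle\pi_u,\pi_v\rangle$. Put $a_u=\phi_o\otimes\pi_u$ and $b_u=\phi_u\otimes\pi_u$. Then
$$
(G_r\circ P)_{uv}=r\big(\langle a_u,a_v-b_v\rangle+\langle a_u-b_u,b_v\rangle\big).
$$
The vectors $a_u,b_u$ have unit length, and
$$
\sum_u\|a_u-b_u\|^2=\frac2r\sum_u\min(z_{uo},r)\le\frac{2s}r\min(r,\rho).
$$
Property 2 follows from (4).

**General metrics.** First let $r$ be a positive entry of $z$. Take $\mathcal Q$ from Fact B, and let $E_u$ be the event $B_z(u,r)\subseteq\mathcal Q(u)$. Define
$$
(G_r)_{uv}=z_{uv}\,\mathbb P\big(v\in\mathcal Q(u)\mid E_u\big).
$$
Property 1 is immediate.

On a part of diameter $D$, write $z_{uv}=\|a_u-a_v\|^2$ with one of the vectors at the origin, so that $\|a_u\|^2\le D$. Expanding the square shows that this block of $z$ has $\gamma_2$ norm at most $4D$. Hence the block-diagonal matrix $z_{uv}\mathbf 1\{v\in\mathcal Q(u)\}$ has $\gamma_2$ norm at most $Cr\log n$.

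The matrix $G_r$ is the expectation of this matrix with row $u$ multiplied by $\mathbf 1_{E_u}/\mathbb P(E_u)\le2$. Thus $\gamma_2(G_r)\le Cr\log n$.

For general $r$, set $G_r=G_{r'}$, where $r'$ is the largest entry of $z$ not exceeding $r$, and $G_0=0$. Then $\gamma_2(G_r)\le C\min(r,\rho)\log n$, which implies property 2. ∎

*Proof of Theorem 5.* Put $T=1/(\varepsilon\rho)$ and
$$
Z=e^{-Ty}+\int_0^TG_{\ell/t}\circ e^{-ty}\,dt .
$$
This matrix is nonnegative.

**Entrywise bounds.** Fix a pair and drop the subscripts. If $y=0$, then $z=0$ and both bounds hold, so assume $y>0$. Since $G_r\le z$,
$$
yZ\le ye^{-Ty}+z\le1/T+z=z+\varepsilon\rho .
$$
For $t\le\ell/y$ we have $z\le y\le\ell/t$, so $G_{\ell/t}=z$. Therefore
$$
yZ\ge ye^{-Ty}+z\big(1-e^{-\min(\ell,\,Ty)}\big)\ge ye^{-Ty}+z\big(1-\varepsilon-e^{-Ty}\big)\ge(1-\varepsilon)z .
$$

**Nuclear norm.** Each $e^{-ty}$ is a correlation matrix, so $\|e^{-Ty}\|_{\rm nuc}=s$. Split the integral at $t=\ell/\rho\le T$ and apply Lemma 11:
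$$
\begin{aligned}
\|Z\|_{\rm nuc}&\le s+C\kappa s\left(\int_0^{\ell/\rho}\sqrt{\frac{\ell\rho}t}\,dt+\int_{\ell/\rho}^{T}\frac\ell t\,dt\right)\\
&=s+C\kappa s\Big(2\ell+\ell\log\frac1{\varepsilon\ell}\Big)\le C\kappa s\ell^2 .
\end{aligned}
$$
This completes the proof. ∎
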